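# Size-constrained graph partitioning polytope: Size and strength of relaxations for metric costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of partitioning $n$ items into subsets of between $F_L$ and $F_U$ elements so that the sum of metric distances within the subsets is minimal. We ask how large a linear or semidefinite relaxation of the corresponding polytope, fixed independently of the metric, must be to have integrality gap $\alpha$. Put $\kappa=\lceil (F_L-1)/(F_U-F_L)\rceil$. Assume $2\le F_L\le n^{1-\varepsilon}$ and $\kappa\le n^{\theta}$, where $\varepsilon>0$ is fixed and $\theta>0$ depends on $\varepsilon$. Up to a polynomial factor, the least size is $n^{\Theta(\kappa)}$ when $32\kappa F_L\le\alpha\le n$. If $F_U\ge 2F_L-1$, it is $n^{\Theta(F_L/\alpha)}$ when $\alpha$ exceeds both $F_Ln^{-\theta}$ and a large constant times $\log F_L$. For such $F_U$ the trivial inequalities have gap $O(F_L)$, and no relaxation of polynomial size is better by more than a constant factor. It follows that polynomial-size, metric-independent relaxations of lower-bounded facility location have gap $\Omega(n^{1-\varepsilon})$.

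## 1 Introduction

Many clustering applications prescribe a smallest and a largest admissible cluster size. A sports league needs divisions of similar size [14]. A service district must be large enough to justify its fixed costs and small enough to be managed. In such applications the weight of a pair of items is typically a distance, and one seeks clusters with small total internal distance.

Özsoy and Labbé [18] introduced the polytope of this problem for arbitrary size bounds $F_L$ and $F_U$. They determined when it is non-empty, computed its dimension, and studied when the trivial inequalities define facets. The purpose of such work is a formulation that is both small and strong. We ask how far these two aims are compatible. We allow arbitrary inequalities, additional variables and semidefinite constraints. We require only that, as in a polyhedral description, the constraints do not depend on the distances.

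The answer is governed by $F_L$ and by $\kappa=\lceil (F_L-1)/(F_U-F_L)\rceil$. Suppose that $2\le F_L\le n^{1-\varepsilon}$ and $\kappa\le n^\theta$, where $\theta$ is a small constant depending on $\varepsilon$. We prove the following for linear and semidefinite relaxations alike, with sizes given up to a polynomial factor.

- If $\kappa$ is bounded, the best gap attainable with polynomial size is $\Theta(F_L)$. If $\kappa=1$, that is, $F_U\ge2F_L-1$, the trivial inequalities attain it.
- If $\kappa=1$, size $n^{\Theta(d)}$ is necessary and sufficient for gap $F_L/d$. Here $d$ is at most $n^\theta$ and at most a small constant times $F_L/\log F_L$.
- Size $n^{\Theta(\kappa)}$ is necessary and sufficient for gaps between $32\kappa F_L$ and $n$. If $\kappa$ tends to infinity, polynomial size does not even give a polynomially bounded gap.

For $\kappa=1$ these are limits of formulations rather than of algorithms, since Svitkina's algorithm [22] yields a constant approximation ratio (see Section 6.3).

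The closest earlier results concern two special cases. For $F_L=F_U=2$ the problem is perfect matching, where exponential lower bounds are known for linear [20, 3] and semidefinite [17] formulations. Sinha [21] gave a tradeoff between size and accuracy for the matching polytope. For lower-bounded facility location, Kolliopoulos and Moysoglou [11] proved unbounded gaps for the Sherali–Adams hierarchy and for certain configuration relaxations. They left open whether another approach could succeed. We know of no earlier lower bound on the metric gap of arbitrary relaxations when $F_L<F_U$.

Our lower bounds follow the plan of Lee, Raghavendra and Steurer [13]: a small relaxation is converted into a low-degree sum of squares. That plan was recently strengthened in [12, 17, 19]. Our Lemma 5.2 builds a matrix square root one coordinate at a time, as is done in [17], but controls each step by the entropy argument of Nayak [15].

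Sections 2 and 3 give the notation and the main theorem. Section 4 constructs the relaxations. Sections 5 and 6 prove the lower bounds.

## 2 Notation

We keep the terminology of [18] and write $L=F_L$ and $U=F_U$, where $2\le L\le U$. Let $(V,E)$ be the complete graph on $n$ nodes. An *sc-partition* $\pi$ divides $V$ into *subcliques* with sizes between $L$ and $U$. Its characteristic vector $w^\pi$ has $w^\pi_{uv}=1$ if $u$ and $v$ share a subclique, and $0$ otherwise. The set of edges with exactly one end in $S$ is $\delta(S)$, and $w(F)=\sum_{e\in F}w_e$.

The numbers of nodes that admit an sc-partition form the set
$$\Gamma=\bigcup_{j\ge0}\{jL,\dots,jU\}$$
(see [18, Lemma 4.1]). We assume $n\in\Gamma$. Every integer that is at least $\kappa L$ belongs to $\Gamma$. If $L=U$ we put $\kappa=\infty$.

A *metric* is a vector $c\in\mathbb R_+^E$ satisfying the triangle inequalities. Zero distances are allowed. We write $[T]=\{1,\dots,T\}$, $H_d=\sum_{i\le d}1/i$ and $(x)_s=x(x-1)\cdots(x-s+1)$. Matrix norms are Frobenius norms unless stated otherwise, and PSD means real positive semidefinite.

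Throughout, $\varepsilon\in(0,1)$ is fixed and $\theta>0$ is sufficiently small in terms of $\varepsilon$. In all lower bounds, $n$ is sufficiently large in terms of $\varepsilon$.

## 3 Problem definition and formulation

Let $\mathcal P^{lu}$ be the convex hull of the vectors $w^\pi$, and let $\mathrm{opt}(c)=\min_\pi c^Tw^\pi$. The linear relaxation of the formulation in [18] is contained in the *trivial relaxation*
$$Q_0=\{w:\ 0\le w\le 1,\ \ w(\delta(u))\ge L-1\ \ \forall u\in V\}.$$
The case $U=n$ is the problem of Ji and Mitchell [9], and $L=U$ is the $k$-way equipartition problem.

**Definition 3.1.** A *relaxation* is a convex set $Q\supseteq\mathcal P^{lu}$. Its *gap* is the least $\alpha\ge1$ such that $c^Tw\ge\mathrm{opt}(c)/\alpha$ for all $w\in Q$ and all metrics $c$. It has *linear size* $r$ if it is the projection of a set defined by equations and $r$ inequalities. It has *semidefinite size* $r$ if it is the projection of a set defined by equations and one linear matrix inequality of order $r$.

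Let $s_{LP}(\alpha)\ge s_{SDP}(\alpha)$ be the least linear and semidefinite sizes of a relaxation with gap at most $\alpha$. Our standing hypothesis for lower bounds is
$$L\le n^{1-\varepsilon}\qquad\text{and}\qquad \kappa\le n^\theta. \tag{H}$$

**Theorem 3.1.** *There is a constant $C=C(\varepsilon)$ such that the following hold under (H), for large $n$.*

*(i) If $32\kappa L\le\alpha\le n$, then*
$$n^{\kappa/C-C}\le s_{SDP}(\alpha)\le s_{LP}(\alpha)\le n^{C\kappa}.$$

*(ii) If $U\ge2L-1$ and $\alpha\ge\max\{C\log L,\ Ln^{-\theta}\}$, then*
$$n^{L/(C\alpha)-C}\le s_{SDP}(\alpha)\le s_{LP}(\alpha)\le n^{C(1+L/\alpha)}.$$

The proof is completed in Section 6.3. We use three known facts.

**(F1)** Suppose that finitely many inequalities $a_i^Tw\ge b_i$ are valid for a relaxation of semidefinite size $r$, and that their slacks at sc-partitions are at most $M$. Then
$$a_i^Tw^\pi-b_i=\operatorname{tr}(A_iB_\pi)$$
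for PSD matrices of order $r+1$ (see [7] and [19, Theorem 2.4]). Their operator norms can be taken to be at most $\sqrt{(r+1)M}$ [4].

**(F2)** Suppose that Alice holds a valid inequality from a finite family and Bob holds a point from a finite set. Suppose that after a deterministic protocol of $\beta$ bits, the slack is written as a sum of at most $n^2$ products. Each product multiplies a non-negative number known to Alice by one known to Bob. Then some polyhedron of linear size $2^\beta n^2$ contains the points and satisfies the inequalities [25, 2].

**(F3)** If Alice and Bob hold subsets of $V$ of different sizes, they can find an element of the larger set outside the smaller with $O(\log n)$ bits. This follows from Valiant's monotone formulas [24] and the theorem of Karchmer and Wigderson [10]. Such protocols were used for extended formulations in [1].

## 4 Small relaxations of $\mathcal P^{lu}$

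### 4.1 The cut constraints

The non-emptiness condition for $\mathcal P^{lu}$ gives the inequalities
$$w(\delta(S))\ge L-1\qquad\text{for all } S\subset V\text{ with }|S|\notin\Gamma. \tag{4.1}$$

**Lemma 4.1.** *If $U>L$, some relaxation of linear size $n^{O(\kappa)}$ satisfies $w\ge0$ and (4.1). If $\kappa=1$, then $Q_0$ satisfies them.*

*Proof.* Alice holds $S$ and Bob holds $\pi$. Bob maintains a union $Y$ of subcliques, initially empty. While $|Y|<|S|$, they find $u\in S\setminus Y$ by (F3), and Bob adds the subclique of $u$ to $Y$.

We always have $|Y|\in\Gamma$, while $|S|\notin\Gamma$ and $|S|<\kappa L$. So $|Y|>|S|$ after at most $\kappa$ rounds. They then find $v\in Y\setminus S$, and Bob names an earlier $u\in S$ in the subclique $N$ of $v$.

Exactly $|N|-1$ edges of $N$ in $\delta(S)$ meet $u$ or $v$. The slack is therefore $|N|-L$ plus the sum of $w_e^\pi$ over the edges of $\delta(S)$ that avoid $u$ and $v$. Now apply (F2).

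If $\kappa=1$, then $0<|S|<L$, and $Q_0$ gives $w(\delta(S))\ge|S|(L-|S|)\ge L-1$. $\square$

**Theorem 4.1.** *If $U>L$, every relaxation satisfying $w\ge0$ and (4.1) has gap at most $32\kappa L$.*

*Proof.* We use the moat growing of Goemans and Williamson [6]. Start with singleton components, and call a component *active* if its size is not in $\Gamma$. Raise a variable $y_S$ at unit speed for every active component $S$. When an edge $e$ leaving an active component satisfies $\sum_{S:e\in\delta(S)}y_S=c_e$, buy it and merge its two components. We end with a forest whose trees have sizes in $\Gamma$. By (4.1), $(L-1)\sum_S y_S\le c^Tw$.

Give each node a marker. At a merge, keep one marker if the new component is active, and discard the others. Then $\sum_Sy_S$ is the total lifetime of the markers.

An edge bought at time $t$ costs at most $2t$. If it joins two active components, charge it to a discarded marker. Otherwise charge it to the marker of the active component. A marker receives at most one charge of the first kind. It receives at most $\kappa$ of the second kind, because each adds at least $L$ nodes and active components have fewer than $\kappa L$ nodes. Hence the forest costs at most
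$$2(\kappa+1)\sum_Sy_S\le 8\kappa\, c^Tw/L.$$

Shortcut each tree to a path of at most twice its cost. Cut the path into consecutive subcliques with sizes between $L$ and $\min\{U,2L-1\}$. Each has fewer than $2L^2$ edges, none longer than its piece of the path. So $\mathrm{opt}(c)$ is at most $4L^2$ times the cost of the forest. $\square$

### 4.2 The deficit constraints

In this section $U\ge2L-1$. A *placement* is a map $\tau:V\to V$. Its cost is $\sum_vc(v,\tau(v))$, and the *load* of $i$ is $|\tau^{-1}(i)|$. Let $R_s(v)$ be the least radius of a ball around $v$ that contains $s$ nodes. We start with two technical lemmas, of which the first is standard.

**Lemma 4.2.** *(i) For $s\le n$, some placement moves each $v$ by at most $2R_s(v)$ and has all non-zero loads at least $s$.*

*(ii) If all non-zero loads of a placement are at least $L$, then $\mathrm{opt}(c)$ is at most $2L$ times its cost.*

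*Proof.* (i) Scan the nodes by increasing $R_s$. Accept $v$ unless an accepted node lies within distance $2R_s(v)$. Send every node to a nearest accepted node. Each accepted $v$ then receives its whole ball of radius $R_s(v)$.

(ii) Split each fibre into subcliques with sizes between $L$ and $2L-1$, and use the triangle inequality. $\square$

Choose a center in each subclique of an sc-partition. The corresponding *star vector* $x$ is the characteristic vector of the edges joining the other nodes to their centers.

Fix an integer $d\ge1$. Consider a partition of $V$ into *groups* $G_i$ of size at least $d$, and put $\Delta_i=L-|G_i|$. Call $i$ *deficient* if $\Delta_i>0$. For an index set $I$ with $\Delta(I)>0$, put $S=\bigcup_{i\in I}G_i$ and consider
$$\frac{x(\delta(S))}{\Delta(I)}+\frac1d\sum_{i\in I}x(\delta(G_i))\ge1. \tag{4.2}$$

**Lemma 4.3.** *Some polyhedron $X_d$ of linear size $n^{O(d)}$ contains all star vectors and satisfies $x\ge0$ and all inequalities (4.2).*

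*Proof.* Alice holds the groups and $I$. Bob holds the subcliques and their centers. Call a star edge a *witness* if it lies in $\delta(G_i)$ for some $i\in I$. The players stop as soon as they know $d$ witnesses, or $\Delta(I)$ witnesses in $\delta(S)$. These edges contribute at least $1$ to (4.2), so the slack then has the form required by (F2).

To *explore* $i\in I$, Alice names nodes of $G_i$ one at a time, and Bob returns their centers. Every center outside $G_i$ gives a witness. Since $|G_i|\ge d$, they either stop or find a subclique $N_i$ centered in $G_i$.

First they explore each deficient $i\in I$ in turn, and find a node of $N_i\setminus G_i$ by (F3). These nodes give distinct witnesses. If they have not stopped, the set $I'$ of explored indices satisfies $\Delta(I')\ge\Delta(I)$ from now on.

Next they maintain a set $Z$ of nodes outside $S$, initially empty. While $|Z|<\Delta(I)$,
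$$\Big|\bigcup_{i\in I'}N_i\Big|\ge L|I'|>\Big|Z\cup\bigcup_{i\in I'}G_i\Big|.$$
By (F3) they find a node $v$ in the left set but not in the right set. Its star edge is a witness. If $v\notin S$, they add it to $Z$. Otherwise they explore its group. No node is found twice in this second phase.

Each phase has at most $d$ rounds, and the explorations fail at most $d$ times in total. The protocol thus uses $O(d\log n)$ bits. $\square$

Define
$$Q_d=\{w\in Q_0:\ \exists x\in X_d\ \text{ with }\ Lx\le2w\ \text{ and }\ x(\delta(v))\le2\ \ \forall v\in V\}.$$
Choosing the centers uniformly at random and averaging shows that $Q_d$ contains every $w^\pi$.

**Theorem 4.2.** *If $U\ge2L-1$ and $1\le d\le2L/3$, then $Q_d$ has linear size $n^{O(d)}$ and gap $O(L/d+H_d)$.*

*Proof.* Let $w\in Q_d$, with corresponding $x$, and put $z=c^Tw/L$. We construct a placement of cost $O((L/d+H_d)z)$ to which Lemma 4.2(ii) applies. As in [22], we first form large groups and then treat their deficits as demands in a facility location problem.

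*Step 1: groups.* Let $s=\lceil2L/3\rceil$. At most $s-2$ other nodes are closer to $v$ than $R_s(v)$. The constraints of $Q_0$ therefore give $\sum_uc_{uv}w_{uv}\ge R_s(v)L/3$, and so $\sum_vR_s(v)\le6z$.

Lemma 4.2(i) moves the nodes at cost at most $12z$ to a set of *hubs*. Hub $i$ receives a group $G_i$ of at least $2L/3$ nodes. We may assume that there are at least two hubs.

For hubs $i\ne j$, let $x_{ij}$ now denote the total of $x$ between $G_i$ and $G_j$. Put $y_i=\frac1d\sum_jx_{ij}$, and let $\rho_i$ be the distance from $i$ to the nearest other hub. Since $c^Tx\le2z$ and $x(\delta(v))\le2$,
$$\sum_{i<j}c_{ij}x_{ij}\le26z,\qquad\sum_i\rho_iy_i\le52z/d.$$
Inequality (4.2) shows that $y_i\ge1/(d+1)$ for deficient $i$, and that
$$\Delta(I)\le2x(\delta(I))\qquad\text{whenever } y(I)\le1/2. \tag{4.3}$$

*Step 2: shipments.* If $\sum_iy_i\le1/2$, let $A=\emptyset$. Otherwise let $r_i$ be the least radius of a ball of hubs around $i$ with $y$-weight greater than $1/2$. Note that $|r_i-r_j|\le c_{ij}$. Select disjoint such balls greedily, by increasing radius. From each, put the hub with the smallest $\rho$ into $A$. Then
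$$\sum_{a\in A}\rho_a\le104z/d,\qquad c(i,A)\le3r_i\ \ \text{for all hubs } i.$$

Consider shipping $\Delta_j$ units to each deficient hub $j\notin A$. Hubs in $A$ have unlimited supply, and any other hub $i$ has supply $\max\{0,-\Delta_i\}$. By duality, the least cost of integral shipments is the maximum of $\sum_i\Delta_ig_i$ over all $g\ge0$ that vanish on $A$ and satisfy $|g_i-g_j|\le c_{ij}$. We claim that this maximum is $O(H_dz)$.

If $A=\emptyset$, apply (4.3) to the level sets of $g$ and integrate. Otherwise $g_i\le3r_i$, and we use the random partition of [5]. Choose $\beta$ uniformly in $[0,1/4]$, and order the deficient hubs $k$ with $r_k>0$ at random. Each $k$ in turn claims, as its *cell*, the unclaimed hubs within distance $\beta r_k$.

Every cell has $y$-weight at most $1/2$, and unclaimed hubs have $\Delta_ig_i\le0$. Applying (4.3) to the level sets of $g$ within each cell gives
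$$\sum_i\Delta_ig_i\le2\sum_{i<j}\lambda_{ij}x_{ij}.$$
Here $\lambda_{ij}=3(r_i+r_j)$ if some cell contains exactly one of $i,j$, and $\lambda_{ij}=c_{ij}$ otherwise.

If $c_{ij}\ge r_i/8$, then $\lambda_{ij}\le51c_{ij}$. Suppose that $c_{ij}<r_i/8$. A hub $k$ that can claim $i$ or $j$ has $c_{ik}\le r_k/4+r_i/8$. Hence $c_{ik}\le r_i/2$ and $r_k\ge r_i/2$. There are at most $d$ such deficient hubs. Rank them by $\min\{c_{ki},c_{kj}\}/r_k$.

The hub of rank $p$ can be the first to reach the pair, and separate it, only under two conditions. It must precede the hubs of smaller rank, and $\beta$ must lie in an interval of length $2c_{ij}/r_i$. So the pair is separated with probability at most $8H_dc_{ij}/r_i$. Thus $\mathbb E\lambda_{ij}=O(H_dc_{ij})$, which proves the claim.

*Step 3: moving nodes.* Carry out the shipments that do not start in $A$. Every hub $j\notin A$ with a remaining deficit $e_j$ becomes a *client* of its nearest hub $a\in A$. The sum of $e_jc_{aj}$ over all clients is $O(H_dz)$.

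For each $a\in A$, list $a$ first and then its clients by increasing distance. Repeatedly move a node from the first non-empty member to the last client with load below $L$, as long as the former precedes the latter. Client $j$ receives at most $e_j$ nodes, each at cost at most $2c_{aj}$.

At the end, at most one client $j$ has load strictly between $0$ and $L$. If it exists, then all nodes of $G_a$, at least $2L/3$ of them, have moved a distance of at least $c_{aj}$. We then move the nodes at $j$ to $a$, at no more than $3/2$ times that cost.

The total movement in this step is $Y=O(H_dz)$. Only hubs in $A$ now have loads strictly between $0$ and $L$.

*Step 4: completion.* Give each $a\in A$ a partner hub within distance $2\rho_a$, as follows. Order the members of $A$ that have the same nearest hub $i$ by increasing $\rho$. The first takes $i$, and each other takes its predecessor. No hub is the partner of more than two members.

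Let $Y_a$ be the movement in Step 3 of the nodes from the groups of $a$ and its partner. Then $\sum_aY_a\le3Y$. These groups have at least $4L/3$ nodes, so at least $L$ of them now lie within distance $2\rho_a+3Y_a/L$ of $a$.

Apply Lemma 4.2(i) with $s=L$ to the current positions of the nodes. Nodes at hubs of load at least $L$ have $R_L=0$. The additional cost is therefore at most
$$\sum_{a\in A}2L(2\rho_a+3Y_a/L)=O((L/d+H_d)z).\qquad\square$$

## 5 From relaxations to polynomials

A *list* over a finite set $\mathcal E$ consists of $N$ independent uniform elements of $\mathcal E$. To *plant* $e\in\mathcal E$ is to overwrite a uniformly chosen entry by $e$. We first show that planting has little effect on a matrix-valued function of moderate order.

**Lemma 5.1.** *Let $\rho$ map lists to PSD matrices of order at most $R$ and trace at most $\tau$, all of the same order. Let $\bar\rho$ be its mean, and $\rho_e$ its mean when $e$ is planted. Then*
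$$\mathbb E_e\big\|\rho_e^{1/2}-\bar\rho^{1/2}\big\|^2\le\tau\ln(R+1)/N.$$

*Proof.* Scale so that $\tau=1$, and append the diagonal entry $1-\operatorname{tr}\rho$. We may then regard $\rho$ as a quantum state of dimension at most $R+1$. We use standard properties of the entropy $S$, relative entropy $D$ and mutual information $I$ [23]. For states $\sigma,\sigma'$,
$$\|\sigma^{1/2}-\sigma'^{1/2}\|^2\le-2\ln\operatorname{tr}(\sigma^{1/2}\sigma'^{1/2})\le D(\sigma\|\sigma').$$
Let $y=(y_1,\dots,y_N)$ be the list. Concavity of $S$, followed by the chain rule for the independent $y_k$, gives
$$\mathbb E_eD(\rho_e\|\bar\rho)=S(\bar\rho)-\mathbb E_eS(\rho_e)\le\frac1N\sum_kI(y_k:\rho)\le\frac{I(y:\rho)}N\le\frac{\ln(R+1)}N.\qquad\square$$

Now take at most $m$ independent lists, over sets $\mathcal E_1,\mathcal E_2,\dots$. For a set $z$ of list indices, put $\mathcal E_z=\prod_{j\in z}\mathcal E_j$.

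**Lemma 5.2.** *Let $B$ map these lists to PSD matrices of order $r$ and trace at most $\tau$. For $e\in\mathcal E_z$, let $H(e)$ be the mean of $B$ when $e_j$ is planted in list $j$ for all $j\in z$. Put $R=r\prod_j(1+|\mathcal E_j|)$, and let $0<K\le N/(m\ln(R+1))$. Then there are matrices $v(e)$, all of one shape, such that*
$$H(e)=\Phi(e)^T\Phi(e),\qquad\Phi(e)=\sum_{T\subseteq z}v(e|_T), \tag{5.1}$$
$$\sum_TK^{|T|}\,\mathbb E_{e\in\mathcal E_T}\|v(e)\|^2\le3\tau. \tag{5.2}$$

*Proof.* We use induction on $j$. For every fixed value of the lists after $j$, we prove the statement for the first $j$ lists with the bound $\tau_j=\tau(1+1/m)^j$. For $j=0$, take $v=B^{1/2}$.

For the step to $j$, fix the lists after $j$ and regard the matrices of stage $j-1$ as functions of list $j$. Place the matrices $\sqrt{K^{|T|}/|\mathcal E_T|}\,v(e)$, for $T\subseteq[j-1]$ and $e\in\mathcal E_T$, side by side in one matrix $W$. Then $\rho=W^TW$ has order at most $R$ and trace at most $\tau_{j-1}$.

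For each $e$ there is a matrix $u(e)$, independent of the lists, with $\Phi(e)=Wu(e)$. Averaging over list $j$, without and with planting $f\in\mathcal E_j$, gives
$$H(e)=u(e)^T\bar\rho\,u(e),\qquad H(e,f)=u(e)^T\rho_f\,u(e).$$
Define the new $v(e)$ as the column blocks of $\bar\rho^{1/2}$, and $v(e,f)$ as those of $\rho_f^{1/2}-\bar\rho^{1/2}$. In both cases divide by the weights used in $W$. Then (5.1) holds. By Lemma 5.1, the left side of (5.2) is
$$\operatorname{tr}\bar\rho+K\,\mathbb E_f\|\rho_f^{1/2}-\bar\rho^{1/2}\|^2\le\tau_{j-1}(1+1/m).\qquad\square$$

**Definition 5.1.** A *pattern* consists of:

- a set of *atoms* $a$, with integer weights $1\le\omega_a\le L$;
- a metric $c^0\le1$ on the atoms;
- an indexed family of *blocks*, which are sets of atoms of total weight between $L$ and $U$.

A *packing* is a set $z$ of pairwise disjoint blocks. We put $u_a(z)=1$ if $z$ leaves $a$ uncovered, and $u_a(z)=0$ otherwise. The cost of a block $C$ is $c^0(C)=\sum_{\{a,b\}\subseteq C}\omega_a\omega_bc^0_{ab}$.

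A pattern defines a metric on $V$ as follows. Represent each atom $a$ by $\omega_a$ coincident nodes, and keep the distances $c^0$ between these *near* nodes. All other nodes coincide at distance $L$ from the near nodes. Let $\gamma$ be the optimal value for this metric. From now on,
$$m=\lfloor n^{\varepsilon/21}\rfloor.$$

**Theorem 5.1.** *Suppose that (H) holds, or that $L=U\le n^{1-\varepsilon}$. Take a pattern with at most $m$ atoms and $m$ blocks. There are constants $\lambda_a,\lambda_{ab}$ such that*
$$f(z)=\sum_{C\in z}c^0(C)+\sum_a\lambda_au_a(z)+\sum_{a<b}\lambda_{ab}u_a(z)u_b(z)$$
*has the following property. If a relaxation has semidefinite size $r<n^m$ and gap at most $\alpha$, then for every $d$ there is a vector-valued polynomial $q$, of degree at most $d$ in the block indicators, with*
$$\Big|\,\|q(z)\|^2-f(z)+\gamma/\alpha\,\Big|\le\xi:=72r^2n^3m^{-d}\qquad\text{for all packings } z.$$

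*Proof.* Put $K=m^4$ and $N=m^8$. Give every atom $a$ a *pool* of $m^{19}$ *copies*, each a set of $\omega_a$ nodes, all disjoint. This uses at most $m^{20}L\le n/2$ nodes. A choice $\phi$ of one copy per atom gives a metric $c^\phi$ as above. Apply (F1) to the inequalities $(c^\phi)^Tw\ge\gamma/\alpha$. We obtain factors $A_\phi,B_\pi$ of order $r'=r+1$ and operator norm at most $\sqrt{r'n^3}$.

Fix an sc-partition $\pi_0$ that has, for each block $C$, a sequence of $N$ subcliques, each formed by one copy of every atom of $C$. The remaining nodes can be partitioned, because their number is at least $\kappa L$, or is a multiple of $L=U$.

Let $\mathcal E_C$ be the product of the pools of the atoms in $C$, and take one list over each $\mathcal E_C$. Call the lists *proper* if no copy occurs twice. By a union bound, this has probability $p\ge1/2$.

For proper lists, let $B$ be the average of $B_{h\pi_0}$ over the permutations $h$ of the copies within pools that carry the sequences of $\pi_0$ to the lists. For other lists put $B=0$. Since $\ln(R+1)\le m^3$ for large $n$, Lemma 5.2 applies with $\tau=r'\sqrt{r'n^3}$.

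Let $z$ be a packing, and plant $\phi|_C$ for each $C\in z$. Denote these planted elements by $\phi|_z$. At most one entry is fixed in each pool, so the lists are still proper with probability $p$.

Given that they are proper, the planted subcliques cost $\sum_{C\in z}c^0(C)$. The permutations of the pools of uncovered atoms are uniform and independent. The remaining cost is a sum of terms involving one or two uncovered atoms, whose means depend neither on $z$ nor on $\phi$. So the expected cost has the form $f(z)$, and
$$\operatorname{tr}\big(A_\phi H(\phi|_z)\big)=p\,\big(f(z)-\gamma/\alpha\big).$$

For a packing $T$, let $q_T$ be the function $\phi\mapsto p^{-1/2}v(\phi|_T)A_\phi^{1/2}$. Regard it as a vector with the mean-square norm over uniform $\phi$. By (5.1),
$$\Big\|\sum_{T\subseteq z}q_T\Big\|^2=f(z)-\gamma/\alpha\le n^3.$$
The blocks of $T$ are disjoint, so $\phi|_T$ is uniform on $\mathcal E_T$. Hence (5.2) gives $\|q_T\|^2\le\Lambda m^{-4|T|}$, where $\Lambda=6r'^2n^3$.

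Let $q(z)$ be the sum of the $q_T$ with $T\subseteq z$ and $|T|\le d$. The omitted terms have total norm at most $\sqrt\Lambda\sum_{k>d}m^{-k}\le\sqrt\Lambda\,m^{-d}$. Omitting them changes the squared norm by at most $3\Lambda m^{-d}\le\xi$. $\square$

## 6 Lower bounds for $\mathcal P^{lu}$

We apply Theorem 5.1 to two patterns. Their metrics take only the values $0$, $1$ and $L$.

### 6.1 Dependence on the size window

The first pattern encodes an inconsistent linear system on an expander, following Grigoriev [8]. A parity system is also used for matching in [17].

**Theorem 6.1.** *Suppose that (H) holds, or that $L=U\le\min\{n^\theta,n^{1-\varepsilon}\}$. Every relaxation of semidefinite size $r$ and gap $\alpha$ satisfies*
$$\alpha r^2\ge n^{\theta\min\{\kappa,n^\theta\}-6}.$$

*Proof.* Let $t$ be the largest even integer not exceeding $\min\{\kappa,n^\theta\}/6$. We may assume that $r<n^m$ and that $t$ exceeds any given absolute constant, since otherwise the claim is trivial for small $\theta$.

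Take a cubic graph on $t$ vertices in which every set $S$ of at most $t/2$ vertices has at least $\eta|S|$ outgoing edges. Here $\eta>0$ is an absolute constant. Orient the edges arbitrarily.

If $U>L$, let $F\in\{L,L+1\}$ be even and put $p=2$. If $U=L$, put $F=p=L$. All atoms have weight $F/p$, and $c^0=0$. Each edge owns $p$ ordered atoms, and one vertex holds $\lfloor p/2\rfloor$ further atoms.

An assignment $\zeta$ of values $\zeta_e\in\{0,\dots,p-1\}$ gives the first $\zeta_e$ atoms of $e$ to its head and the others to its tail. Let $\nu_v(\zeta)$ be the number of atoms at $v$, modulo $p$. It is an affine function of $\zeta$ over $\mathbb Z_p$.

For each $v$ and each assignment of its three edges with $\nu_v=0$, fix a division of its atoms into blocks of $p$ atoms. These are the blocks of the pattern. There are at most $3tp^3\le m$ of them. Each $\zeta$ determines the packing that covers exactly the atoms at vertices with $\nu_v=0$.

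Put $j=3t/2$. The number of near nodes lies strictly between $jU$ and $(j+1)L$. This is clear if $U=L$. If $U>L$, the number is $(j+\frac12)F$, and $j\le\kappa/4$ gives $j(U-L)<L/2$ and $2j+1<L$. Every sc-partition therefore mixes near and other nodes, and $\gamma\ge1$.

For a vector $\vartheta$ of vertex values in $\mathbb Z_p$, put
$$\chi_\vartheta=\exp\Big(\frac{2\pi i}p\sum_v\vartheta_v\nu_v\Big).$$
Up to a constant factor, this is the character of $\zeta$ whose frequency on an edge is the difference of $\vartheta$ across that edge. Call $\vartheta$ *short* if its support has size at most $t/3$. Define, with $\zeta$ uniform,
$$\tilde{\mathbb E}g=\mathbb E_\zeta\Big[g\sum_{\vartheta\text{ short}}\chi_\vartheta\Big].$$

Distinct short vectors have distinct frequencies. Hence $\tilde{\mathbb E}\chi_\vartheta=1$ for short $\vartheta$, and $\tilde{\mathbb E}$ vanishes on characters not proportional to such a $\chi_\vartheta$. Also $|\tilde{\mathbb E}g|\le p^t\max|g|$. By expansion, a short $\vartheta$ whose frequency involves at most $\eta t/6$ edges has support at most $t/6$. This has two consequences.

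First, consider characters involving at most $\eta t/12$ edges. Call two of them equivalent if their quotient is proportional to some $\chi_\vartheta$ with $\vartheta$ short. This is an equivalence relation. Rescale the members of each class to the form $\psi_0\chi_\vartheta$, with $\psi_0$ a fixed member. Then $\tilde{\mathbb E}(\psi\overline{\psi'})$ is $1$ within a class and $0$ between classes. Each block indicator depends on three edges, so $\tilde{\mathbb E}\|q\|^2\ge0$ for $d=\lfloor\eta t/36\rfloor$.

Second, if $g$ depends on at most six edges, then multiplying it by $\exp(2\pi ik\nu_v/p)$ does not change $\tilde{\mathbb E}g$. Averaging over $k$ gives $\tilde{\mathbb E}(g\cdot1_{\nu_v\ne0})=0$. Every $u_a$ and $u_au_b$ is a sum of such products, so $\tilde{\mathbb E}f=0$.

Theorem 5.1 now gives
$$1/\alpha\le p^t\xi=72r^2n^3p^tm^{-d}.$$
For $\theta$ small in terms of $\varepsilon\eta$, we have $m^dp^{-t}\ge n^{6\theta t-1}$, and the claim follows. $\square$

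### 6.2 Dependence on the minimum size

In the second pattern, one site lacks a single node. It can borrow a node from a site that borrows from another, and so on. Eventually some site must be dissolved, at a cost of order $L^2$. A polynomial of low degree cannot follow the chain of loans that far. Several levels are needed only when $L$ is large, and the reader may first take $J=1$.

Assume (H), and fix an integer $d$ with $1\le d\le n^\theta$. Put
$$T=64d^2,\qquad h=d+1,\qquad\ell=3d+2.$$
Let $J$ be the least positive integer with $(L-1)^{1/J}\le n^{\varepsilon/50}$, and let $b=\lfloor(L-1)^{1/J}\rfloor$. Then $J$ is bounded in terms of $\varepsilon$, and $L\le2^{J+1}b^J$.

If $J=1$, then $b=L-1$. If $J\ge2$, then $b\ge\lfloor n^{\varepsilon/100}\rfloor\ge T$ and $L-b^J\le J2^JL/b$. In both cases (H) gives
$$b^{J-1}\le U-L,\qquad1\le L-b^J\le U-L. \tag{6.1}$$

**The pattern.** The atoms are grouped into *sites*. The distance $c^0$ is $0$ within a site and $1$ between sites. The sites are arranged in *levels* $J,J-1,\dots,1$, in this order, followed by the *root*. Level $j$ consists of the *layers* $(j,0),\dots,(j,\ell)$, in this order.

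- The *splitter layer* $(j,0)$ has $T$ sites. Each has $b$ *tokens* of weight $b^{j-1}$ and a *core* of weight $L-b^j$.
- Every other layer of level $j$ has $bT$ sites. Each has one token of weight $b^{j-1}$ and a core of weight $L-b^{j-1}$.
- The root is a layer with one site, consisting of a core of weight $L-1$.

In addition, every token of a layer $(j,\ell)$ and every core of layer $(J,0)$ has a private *dump site*, which is one atom of weight $L$. There are three kinds of blocks:

- an *idle* block is a whole site other than the root;
- an *arc* is a token together with a core of the next layer;
- a *dump* is an atom together with its dump site.

Idle blocks and arcs have weight $L$, and dumps have weight at most $U$ by (6.1). There are $O(Jd^5b^2)\le m$ atoms and blocks.

**Lemma 6.1.** $\gamma\ge L(L-1)/2$.

*Proof.* A subclique that mixes near and other nodes costs at least $L(L-1)$. Suppose that there is none. All sites have weight $L$ except the root, so there are fewer near subcliques than sites. Assign to each near subclique a site that has the largest share in it. Some site is never assigned. Each of its at least $L-1$ nodes shares a subclique with at least $L/2$ nodes of other sites. $\square$

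**Random packings.** Let $t=(t_1,\dots,t_J)\in[T]^J$, and put $t_0=1$. Independently and uniformly, choose $t_j$ *active* sites in layer $(j,0)$ and $bt_j$ active sites in every other layer of level $j$. The root is active. Every layer of level $j$ then has $bt_j$ active tokens.

For each layer after the first, join its active cores by arcs to distinct active tokens of the previous layer, uniformly at random. This is possible because $t_{j-1}\le bt_j$. Dump the unused active tokens, which occur only in the layers $(j,\ell)$, and the active cores of layer $(J,0)$. Leave all other sites idle. The resulting packing covers every atom.

The tokens of level $j$ contribute
$$\ell b^j(L-b^{j-1})t_j+b^jLt_j-b^{2(j-1)}t_{j-1}$$
to the cost, and the dumped cores contribute $(L-b^J)Lt_J$. Hence
$$f=\sum_{j=1}^Ja_jt_j-1,\qquad0\le a_j\le Ab^j,\qquad A=(\ell+1+2^{J+1})L. \tag{6.2}$$

On these packings, every block indicator is an affine function of the arc indicators. Indeed, a site is active exactly when its core lies in an arc or, in the first layer, when its first token does. Idle blocks and dumps are then obtained by subtraction. Any polynomial $q$ of degree at most $d$ can thus be written as $\sum_{\mathfrak m}\hat q_{\mathfrak m}1_{\mathfrak m}$. Here $\mathfrak m$ is the event that a given set of at most $d$ disjoint arcs is present.

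We need to evaluate means at fractional parameters. For $1\le j\le J+1$, call $t\in\mathbb R^J$ *$j$-admissible* if $t_1,\dots,t_{j-1}\in[T]$ and, when $j\le J$, the number $bt_j$ is an integer between $t_{j-1}$ and $bT$.

**Lemma 6.2.** *For each such $q$ there are polynomials $G_1,\dots,G_{J+1}$ in $t$, of degree at most $4d$, with the following properties.*

*(a) $G_{J+1}(t)=\mathbb E\|q\|^2$ for $t\in[T]^J$.*

*(b) $G_j(t)\ge0$ if $t$ is $j$-admissible. For $j\le J$, $G_j(t)\le G_{j+1}(t)$ if $t$ is $(j+1)$-admissible.*

*(c) $G_j(t)=G_{J+1}(t)$ if $t_j=\dots=t_J=0$.*

*Proof.* Consider an event that prescribes some disjoint arcs and some active sites, including all sites met by those arcs. A *break* is a pair of consecutive layers between which no arc is prescribed.

To compute the probability of the event, reveal the layers one at a time. Work outwards from certain starting layers, which include all splitter layers concerned, and let two fronts meet only at a break. Suppose that a layer has $M$ sites, of which $N$ are active and $s$ are prescribed, and that it is reached across $e$ prescribed arcs. It contributes the conditional probability
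$$\frac{(N)_s}{(M)_s}\cdot\frac1{(N)_e}=\frac{(N-e)_{s-e}}{(M)_s}. \tag{6.3}$$
For a starting layer, take $e=0$.

Formula (6.3) holds in either direction, because both injections adjacent to a non-splitter layer map into $N$ tokens. Moreover $e\le N$ whenever the earlier prescriptions are met. The right side is a polynomial in the relevant $t_j$, of degree at most $s$.

Call layer $(j,h)$ the *cut* of level $j$. Let $\mathcal F_j$ be the part of the outcome from this layer to the root, and let $\mathcal F_{J+1}$ be the whole outcome. The law of $\mathcal F_j$ is defined for every $j$-admissible $t$. Let $\mathfrak m^j$ consist of those prescriptions of $\mathfrak m$ that concern $\mathcal F_j$. We use (6.3) in two ways.

1. For $(j+1)$-admissible $t$,
$$\Pr[\mathfrak m^{j+1}\mid\mathcal F_j]=\beta^j_{\mathfrak m}(t)\,1_{\mathfrak m^j},$$
where $\beta^j_{\mathfrak m}$ is a product of factors (6.3). To see this, start from the cut of level $j$, which is given, and from the splitter layer $(j,0)$. There is a break between them since $h>d$.

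2. For $j$-admissible $t$, the probability $\Pr[\mathfrak m^j\cap\mathfrak n^j]$ is identically zero or is a product of factors (6.3). Start from the root, the splitter layers in $\mathcal F_j$, and the cut of level $j$ if $j\le J$. In each level, let the fronts meet at a break after the cut. Such a break exists since $\ell-h>2d$.

Define
$$q_j=\sum_{\mathfrak m}\hat q_{\mathfrak m}\,\beta^J_{\mathfrak m}\cdots\beta^j_{\mathfrak m}\,1_{\mathfrak m^j},$$
so that $q_{J+1}=q$. Let $G_j$ be the polynomial obtained by expanding $\mathbb E\|q_j\|^2$ by rule 2. A pair $\mathfrak m,\mathfrak n$ prescribes at most $4d$ sites, which bounds the degree.

Part (a) and the first claim in (b) are immediate. For $(j+1)$-admissible $t$, rule 1 gives $q_j=\mathbb E[q_{j+1}\mid\mathcal F_j]$. Jensen's inequality then gives the second claim.

For (c), let $t_j=\dots=t_J=0$. In these levels a factor (6.3) with $e=0<s$ vanishes. Compare the terms of $G_j$ and $G_{J+1}$ for a pair $\mathfrak m,\mathfrak n$. If neither event has an arc before the cut of level $j$, the two terms coincide.

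Suppose that $\mathfrak m$ has such an arc. Start at a layer that the arc meets, and go back along the order of revelation as long as $e>0$. In $G_{J+1}$ this walk cannot cross the break after the cut, so it ends at a vanishing factor. In $G_j$ there are two cases. If $\mathfrak m$ meets the cut, the factor of the cut in rule 2 vanishes. If it does not, the walk ends at a vanishing factor of $\beta^J_{\mathfrak m}\cdots\beta^j_{\mathfrak m}$. Both terms are therefore zero. $\square$

**Theorem 6.2.** *There is a constant $c_\varepsilon\in(0,1)$ such that, under (H) and for every integer $1\le d\le n^\theta$, each relaxation of semidefinite size at most $n^{\theta d-2}$ has gap at least $c_\varepsilon L/d$.*

*Proof.* Let the gap $\alpha$ be finite. Take $q$ from Theorem 5.1 and the polynomials $G_j$ from Lemma 6.2. On $[T]^J$, the polynomial $G_{J+1}-f+\gamma/\alpha$ is at most $\xi$ in absolute value, where $f$ is given by (6.2).

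A univariate polynomial $P$ of degree at most $4d$ satisfies
$$P(0)=\sum_{k=1}^{4d+1}(-1)^{k-1}\binom{4d+1}kP(k).$$
Apply this in each coordinate. The bound on the size gives $2^{(4d+1)J}\xi\le1$, so
$$|G_{J+1}-f+\gamma/\alpha|\le1\qquad\text{on }\{0,1,\dots,T\}^J. \tag{6.4}$$

For $0\le j\le J$ and $t_1,\dots,t_j\in[T]$, the point $\bar t=(t_1,\dots,t_j,\ t_j/b,\ t_j/b^2,\dots)$ is $(j+1)$-admissible. We show by downward induction on $j$ that
$$G_{j+1}(\bar t)\le\sum_{1\le i<j}a_it_i-\gamma/\alpha+5^{J-j}Ab^jt_j. \tag{6.5}$$
For $j=J$ this follows from (6.2) and (6.4).

Assume (6.5) for some $j\ge1$, and fix $t_1,\dots,t_{j-1}$. Put
$$\sigma=\sum_{1\le i<j}a_it_i-\gamma/\alpha,\qquad\lambda=5^{J-j}Ab^j,\qquad g(u)=G_j(t_1,\dots,t_{j-1},u,u/b,u/b^2,\dots).$$
Lemma 6.2 and (6.4) give
$$\sigma-2\le g(0)\le\sigma,\qquad0\le g(u)\le\sigma+\lambda u\quad\text{for } u\in[T].$$
Also $\sigma\le2\lambda$, because $T\le b$ when $j\ge2$. The polynomial $\psi(u)=(g(u)-g(0))/u$ therefore satisfies $|\psi|\le2\lambda$ on $[T]$.

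We now use Markov's inequality for derivatives, as in [16]. Let $M$ be the maximum of $|\psi|$ on the interval $[0,T]$. On that interval $|\psi'|\le2(4d)^2M/T=M/2$. Every point of the interval is within distance $1$ of $[T]$, so $M\le2\lambda+M/2$ and $M\le4\lambda$. Thus
$$g(t_{j-1}/b)\le\sigma+4\lambda t_{j-1}/b.$$
Together with (6.2), this is (6.5) for $j-1$.

For $j=0$ we obtain $0\le G_1(\bar t)\le-\gamma/\alpha+5^JA$. By Lemma 6.1,
$$\alpha\ge\frac{L-1}{2\cdot5^J(3d+3+2^{J+1})}\ge\frac{c_\varepsilon L}{d}.\qquad\square$$

### 6.3 Consequences

*Proof of Theorem 3.1.* Part (i) follows from Lemma 4.1 and Theorems 4.1 and 6.1.

For the upper bound in (ii), use Theorem 4.2 with $d=\lceil C'L/\alpha\rceil$, where $C'$ is a large absolute constant. If $C$ is large enough, then $d\le2L/3$ and the gap is at most $\alpha$.

For the lower bound, let $d=\lceil c_\varepsilon L/\alpha\rceil-1$, which is at most $n^\theta$. The case $d=0$ is trivial. Otherwise $c_\varepsilon L/d>\alpha$, and Theorem 6.2 gives $s_{SDP}(\alpha)>n^{\theta d-2}$. $\square$

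Taking $d$ constant in Theorem 6.2, and using Theorems 4.1 and 6.1, settles the case of polynomial size.

**Corollary 6.1.** *Consider a sequence of parameters satisfying (H), with $n\to\infty$.*

*(i) Every sequence of linear or semidefinite relaxations of polynomial size has gap $\Omega(L)$.*

*(ii) If $\kappa$ is bounded, gap $O(L)$ is attained with polynomial linear size. If $\kappa=1$, it is attained by $Q_0$.*

*(iii) If $\kappa\to\infty$, every sequence of relaxations of polynomial size has superpolynomial gap.*

Finally, consider lower-bounded facility location with client and facility set $V$, no opening costs, and lower bound $L$. Its solutions are the placements whose non-zero loads are at least $L$. They are encoded by $x_{vu}=1$ if $\tau(v)=u$, and $x_{vu}=0$ otherwise. Define relaxations and gaps as in Definition 3.1.

**Corollary 6.2.** *For $L=\lfloor n^{1-\varepsilon}\rfloor$, every linear or semidefinite relaxation of this problem of polynomial size has gap $\Omega(n^{1-\varepsilon})$.*

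*Proof.* Let $Q$ be such a relaxation, with gap $\alpha$. Take $U=n$ and
$$Q'=\{w:\ \exists x\in Q\ \text{ with }\ L(x_{uv}+x_{vu})\le2w_{uv}\ \ \forall u\ne v\}.$$
Choosing random centers shows that $Q'\supseteq\mathcal P^{lu}$. By Lemma 4.2(ii), $Q'$ has gap at most $4\alpha$. Now apply Corollary 6.1(i). $\square$

The same two conversions turn the constant-factor algorithm of [22] into one for $\mathrm{opt}(c)$ when $U\ge2L-1$.

Table 1 summarizes the results. We do not prove matching upper bounds when $\kappa>1$ and $\alpha<32\kappa L$, or when $\kappa=1$ and $\alpha<C\log L$.

| Size window | Gap $\alpha$ | Lower bound (semidefinite) | Upper bound (linear) |
|---|---|---|---|
| $U\ge2L-1$ | $\alpha\ge\max\{C\log L,\,Ln^{-\theta}\}$ | $n^{L/(C\alpha)-C}$ | $n^{C(1+L/\alpha)}$ |
| $\kappa\le n^\theta$ | $32\kappa L\le\alpha\le n$ | $n^{\kappa/C-C}$ | $n^{C\kappa}$ |
| $\kappa\le n^\theta$ | $Ln^{-\theta}\le\alpha\le n$ | $n^{(\kappa+L/\alpha)/C-C}$ | not determined in general |
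| $L=U\le n^\theta$ | $\alpha\le n$ | $n^{n^\theta/C-C}$ | not determined |

Table 1: Least size of a relaxation of $\mathcal P^{lu}$ with gap $\alpha$, for $2\le L\le n^{1-\varepsilon}$ and large $n$.
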